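```latex
\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\Vb{\overline V}
\newcommand\dlog{\,\frac{d\tau}{\tau}}
\DeclareMathOperator*{\osc}{osc}
\numberwithin{equation}{section}

\title[Optimal regularity for the signed Dyson equation]{Optimal regularity of solutions of the signed Dyson equation in every dimension and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the regularity of solutions of the Dyson equation when charges of both signs are present and annihilate. For the primitive $v$ of the density, the equation reads $\partial_tv+|\nabla v|(-\Delta)^{1/2}v=0$, and in this form it makes sense in $\R^n$. For nonnegative densities on the line, Biane proved a regularization in $C^{1/3}$. We prove that for every $n\ge1$ and every bounded uniformly continuous initial condition, $\nabla v$ has the modulus of continuity $|\log r|^{-1/2}$ at every point and every positive time. This is optimal: for every nonzero initial condition that vanishes at infinity, the modulus fails to be $o(|\log r|^{-1/2})$ on a set of times of positive measure. The upper bound persists when a bounded Lipschitz drift is added. As an application, on the line, the rescaled solution starting from a finite atomless signed measure of total mass one converges uniformly to the semicircular density.
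\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

This paper concerns the modulus of continuity of solutions of the signed Dyson equation
\begin{equation}\label{eq:signed}
\partial_tu+\partial_x(|u|H[u])=0\quad\text{in }(0,+\infty)\times\R,
\end{equation}
where $H$ is the Hilbert transform. For $u\ge0$ this is the Dyson equation of random matrix theory. In general $u$ is a density of charges, and opposite charges annihilate when they meet. If $u=\partial_xv$, then \eqref{eq:signed} is the case $n=1$ of
\begin{equation}\label{eq:main}
\partial_tv+|\nabla v|(-\Delta)^{1/2}v=0\quad\text{in }(0,+\infty)\times\R^n.
\end{equation}
We study \eqref{eq:main} in every dimension, for a bounded and uniformly continuous initial condition $v_0$.

Equation \eqref{eq:signed} is Head's model for a density of dislocations \cite{Head}. It is derived from particle systems in \cite{FIM,MPP}. For $n=2$, equations of the type \eqref{eq:main} describe curved dislocation lines in a slip plane, which are the level sets of $v$ \cite{IMR}. Biler, Karch and Monneau \cite{BKM} developed the viscosity theory for $n=1$. They proved that $u$ becomes bounded and that $v$ is asymptotically self-similar.

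Much more is known when $u\ge0$. Biane \cite{Biane} proved by complex analysis that $u(t,.)\in C^{1/3}$ for $t>0$, and this exponent is optimal. In the viscosity framework of \cite{BDLL,BLL}, Pesce \cite{Pesce} recovered it for almost every time by an energy identity, which also allows a drift. Caffarelli and V\'azquez \cite{CV} developed a De Giorgi approach for nonnegative densities. All these arguments use the sign of $u$.

On the side of degenerate equations, H\"older estimates on the gradient are known for local equations of order two \cite{IJS}, for nonlocal elliptic equations of order close to two \cite{PT}, and for fractional $p$-caloric functions \cite{GJS}. These results do not cover \eqref{eq:main}, in which transport and diffusion have the same order. The published estimates that we know for sign-changing solutions stop at the Lipschitz bound on $v$.

Our main result, Theorem \ref{thm:main}, gives the optimal modulus. If $|v_0|\le M$, then
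\begin{equation}\label{eq:intro}
|\nabla v(t,x)-\nabla v(t,x')|\le C(n)\sqrt{\frac Mt}\left(\log\frac{\sqrt{Mt}}{|x-x'|}\right)^{-1/2}
\quad\text{for }|x-x'|\le\tfrac12\sqrt{Mt}.
\end{equation}
This holds at all points and all positive times, with no assumption on the set $\{\nabla v=0\}$, and the exponent does not depend on the dimension. The exponent can be guessed as follows. If $u$ changes sign with modulus $\omega$, then at distance $r$ from the zero, $|H[u]|$ is of order $\int_r^1\omega(s)\,ds/s$. The flux $|u|H[u]$ is then of order one exactly for $\omega(r)\simeq|\log r|^{-1/2}$.

Let us describe the difficulty. Where $|\nabla v|\simeq a$, the gradient is transported at a speed up to $1/a$ and diffuses with the coefficient $a$. Set $K=a^{-2}$. As in \cite{IJS}, we prove that on a smaller cylinder either $\sup|\nabla v|$ has decreased or $\nabla v$ stays away from zero. To reach \eqref{eq:intro}, this alternative must be settled within $O(K)$ dyadic scales. A growth lemma in the style of Silvestre \cite{Silvestre} gains only $1/K$ per scale. After $O(K)$ scales it shows that $v$ is close to a plane up to a small constant, whereas a perturbation argument needs an error which is small compared with $1/K$.

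We close this gap by using the transport itself. When the level sets move fast, flatness forces $\nabla v$ into a cone, up to an error which is a large negative power of $K$. We then narrow this cone. In a cone of opening $\delta$, the velocities differ by only about $\delta K$, so that reducing the opening by a fixed factor costs about $\delta K$ scales. These costs are summable. At the end, the transport can be almost removed by a change of frame, and the method of Ishii and Lions \cite{IL,BCI} applies. The passage from flatness to a cone of monotonicity, which is then improved, is inspired by Caffarelli's work on free boundaries \cite{Caffarelli}. We also use the scaling argument of B\'enilan and Crandall \cite{BC}, and the idea of Constantin and Vicol \cite{ConV} of controlling singular integrals by the dissipation.

In the first part of the paper we establish the a priori estimates, deduce \eqref{eq:intro} and extend it to the equation with a bounded Lipschitz drift. The second part contains two short complements. We bound the rate of annihilation by the logarithmic seminorm of $\nabla v$, which shows that \eqref{eq:intro} is optimal. We then upgrade the long-time convergence of \cite{BKM} to a uniform convergence of the density.

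\section{Regularity of solutions of the signed Dyson equation}

\subsection{Notation}$\,$

\noindent$\bullet$ Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n$. We write $p=(p',p_n)\in\R^{n-1}\times\R$. Balls are closed, and $Q_R=[-R,0]\times B_R$.

\noindent$\bullet$ We set
\[
\Lambda f(x)=(-\Delta)^{1/2}f(x)=c_n\,\mathrm{p.v.}\!\int_{\R^n}\frac{f(x)-f(x+z)}{|z|^{n+1}}\,dz.
\]
The parts of the integral over $|z|<h$ and $|z|>h$ are $\Lambda^{<h}f$ and $\Lambda^{>h}f$. Taylor's formula gives
\begin{equation}\label{eq:near}
|\Lambda^{<h}f(x)|\le c_n\int_{|z|<h}\frac{|\nabla f(x+z)-\nabla f(x)|}{|z|^n}\,dz.
\end{equation}

\noindent$\bullet$ If $|\nabla f|\le2$ on a ball $\mathcal B$ of radius $4\ell$, Morrey's inequality with exponent $2n+2$ gives
\begin{equation}\label{eq:morrey}
\osc_{\mathcal B}f\le C\ell\Big(\frac1{|\mathcal B|}\int_{\mathcal B}|\nabla f|^2\Big)^{1/(2n+2)}.
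\end{equation}

\noindent$\bullet$ To avoid repeating the proofs, we carry a drift $b\in W^{1,\infty}((0,+\infty)\times\R^n)$ and consider
\begin{equation}\label{eq:drift}
\partial_tv+|\nabla v|(\Lambda v+b)=0.
\end{equation}
Solutions are bounded viscosity solutions \cite{BI,BKM}. We use their stability under half-relaxed limits and the comparison principle: if $v$ is a subsolution, $w$ is a supersolution and $v(0,.)\le v_0\le w(0,.)$ with $v_0$ uniformly continuous, then $v\le w$. See \cite{IMR,BKM} for $b=0$. The usual proof covers every $n$ and $b$. Indeed, consider a maximum point with $t,t'>0$ of
\[
v(t,x)-w(t',x')-\frac{|x-x'|^2+|t-t'|^2}{2\delta}-\theta t-\alpha\log(1+|x|^2).
\]
The two viscosity inequalities hold with the gradients $p+O(\alpha)$ and $p=(x-x')/\delta$. If the test function is used for $|z|<\alpha\delta$, the nonlocal terms satisfy $I_v\ge I_w-C\alpha$, $I_v\ge-C_\delta$ and $I_w\le C_\delta$. Hence $\theta\le C_\delta\alpha+|p|\,|b(t,x)-b(t',x')|$, which is absurd as $\alpha\to0$ and then $\delta\to0$.

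\subsection{A priori estimates}

We work with smooth solutions of the regularized equation
\begin{equation}\label{eq:reg}
\partial_tv+AV=0,\qquad A=\sqrt{|\nabla v|^2+\nu(t)^2},\qquad V=\Lambda v-\varepsilon\Delta v+b,
\end{equation}
where $\varepsilon>0$ and $\nu>0$. We set
\[
P=\nabla v,\qquad U=VP/A,\qquad D_t=\partial_t+U\cdot\nabla,\qquad\mathcal L=D_t+A(\Lambda-\varepsilon\Delta).
\]
Differentiating \eqref{eq:reg} gives
\begin{equation}\label{eq:P}
\mathcal LP=-A\nabla b.
\end{equation}
The first lemma bounds the gradient and the flux. The function $\nu$ is chosen to preserve the invariance under $v\mapsto\lambda v(\lambda t,x)$, up to a shift of time.

\begin{lemma}\label{lem:bounds}
Let $0<\varepsilon\le1$ and $\nu(t)=\varepsilon^2/(t+\varepsilon)$. Let $v_0$ and $b$ be smooth and periodic in $x$, with the same periods, $|v_0|\le M$ and $|b|,|\nabla b|,|\partial_tb|\le\beta$. Then \eqref{eq:reg} has a global smooth solution. For $0<t\le T$ and $M'=M+\varepsilon\beta T$, it satisfies $|v|\le M'$ and
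\[
|P|^2\le CM'\Big(\frac1t+\beta\Big),\qquad
t|\partial_tv|\le2M'+\varepsilon\|\partial_tv(0,.)\|_\infty+\beta(2+T)\int_0^t\|A\|_\infty.
\]
\end{lemma}

\begin{proof}
Local existence is classical, since \eqref{eq:reg} is a quasilinear parabolic equation of order two with a nonlocal term of lower order. The bound on $v$ is the maximum principle. At a point where $\partial_ev$, $|e|=1$, reaches its maximum $m>0$, an integration by parts gives
\[
\Lambda\partial_ev\ge\Lambda^{>h}\partial_ev\ge cm/h-CM'/h^2.
\]
Optimizing in $h$ yields $\Lambda\partial_ev\ge cm^2/M'$. Since $A\ge m$, \eqref{eq:P} gives $m'\le-cm^3/M'$ as long as $m^2\ge CM'\beta$. This proves the bound on $P$.

Next, $\mathcal Lv=V|P|^2/A-Ab$ and $\mathcal L\partial_tv=-V\nu\nu'/A-A\partial_tb$. As $(t+\varepsilon)\nu'=-\nu$, we get
\[
\mathcal L\big(v+(t+\varepsilon)\partial_tv\big)=-A\big(b+(t+\varepsilon)\partial_tb\big).
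\]
The maximum principle gives the last estimate, even with $t+\varepsilon$ in place of $t$.

Thus, for fixed $\varepsilon$, the functions $\partial_tv$ and $(\Lambda-\varepsilon\Delta)v$ are bounded on bounded time intervals. By elliptic regularity and interpolation, $P$ and $\Lambda v$ are H\"older continuous in $(t,x)$. Schauder estimates then continue the solution for all times.
\end{proof}

In the rest of this subsection, $K\ge K_0(n)$ is large, $L=\log K$ and $\sigma=K^{-20}$. We consider a smooth bounded solution of \eqref{eq:reg} such that
\begin{equation}\label{eq:H}
|\partial_tv|,\ |P|,\ |\nabla b|,\ |\partial_tb|\le K\ \text{ in }[-1,0]\times\R^n,\qquad |P|\le1\ \text{ in }Q_1.
\end{equation}
The speed of the level sets at the time scale $\tau\le K^{-100}$ is measured by
\[
\Vb(\tau)=\Lambda^{>K\tau}v(0,0)+b(0,0).
\]
It satisfies $|\tau\Vb'(\tau)|\le C$. We also set $\tau_-=K^{-100}\tau$.

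\begin{lemma}\label{lem:speed}
Let $-t\le\tau\le K^{-100}$, $|x|\le1/2$ and $\varepsilon\le\tau_-$. Then, at $(t,x)$,
\[
|\Lambda^{>\tau_-}v+b-\Vb(\tau)|\le CL+C|x|/(K\tau).
\]
If $v(t,.)$ is touched from above at $x$, on $B(x,\tau_-)$, by a function whose Hessian is at most $1/\tau_-$, then $V(t,x)\ge\Vb(\tau)-CL-C|x|/(K\tau)$. The symmetric statement holds for a contact from below.
\end{lemma}

\begin{proof}
Changing the truncation radius from $\tau_-$ to $K\tau$ costs $CL$. Changing $t$ to $0$ then costs $C$, because $v$ varies by at most $K\tau$. When $x$ is changed to $0$, the numerator varies by at most $2|x|$ if $|z|\le1/2$, and by at most $2K|x|$ otherwise. This costs $C|x|/(K\tau)$. The variation of $b$ is smaller. For the second statement, note that $\Lambda^{<\tau_-}v-\varepsilon\Delta v\ge-C$ at the contact point.
\end{proof}

We now fix the geometry of all the following estimates.

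\noindent$\bullet$ A \emph{window} $(R,N)$, with $R\le1$ and $N\ge1$, consists of
\[
\tau_0=K^{-100}R,\qquad r=e^{-N}\tau_0,\qquad R'=K^{-2}r,
\]
and of the times $t=r-\tau$ for $\tau\in[r,\tau_0]$. It serves to pass from $Q_R$ to $Q_{R'}$, and its \emph{cost} is $\log(R/R')=N+102L$. Integrals in $d\tau/\tau$ without limits are over $[r,\tau_0]$. We always assume that
\begin{equation}\label{eq:small}
\varepsilon\le K^{-100}r,\qquad\nu\le K^{-100}.
\end{equation}

\noindent$\bullet$ A \emph{frame} $(X,S)$ is a $C^1$ curve $X(t)$ with $X(0)=0$ and $|X'|\le KL$, together with a number $S\in[L^3,KL]$. We write
\[
\ell=S\tau,\qquad y=(x-X(t))/\ell,\qquad\mathcal B_\tau=\{x:|y|\le4\}.
\]
The average over $\mathcal B_\tau$ at the time $r-\tau$ is denoted by $\langle\cdot\rangle_\tau$. Note that $|y|\le1$ in $Q_{R'}$. The frame is \emph{adapted} at a point if, at this point,
\[
|U-X'|\le S\qquad\text{or}\qquad|\Vb(\tau)P/A-X'|\le S/2.
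\]
For instance, $(0,2K)$ is adapted wherever $|P|\ge1/2$, since $|U|\le K/A$.

\noindent$\bullet$ We fix a smooth radially nondecreasing function $\psi$ with $\psi=0$ on $B_2$ and $y\cdot\nabla\psi(y)=2$ for $|y|\ge3$. Then
\begin{equation}\label{eq:lateral}
\psi(y)\ge\log(\tau_0/\tau)\quad\text{if }|x|\ge R/2.
\end{equation}

\noindent$\bullet$ A \emph{test pair} $(\Phi,\rho)$ consists of two functions on $\R^n$. The function $\Phi$ is $10$-Lipschitz on $B_2$, and $\Phi-\gamma|\cdot|^2$ is convex for some $\gamma\ge\sigma$. The function $\rho$ is affine, $|\nabla\rho|\le1$, and $0\le\rho(P)\le2$ in $Q_R$.

The speed $V$ need not be close to $\Vb$ everywhere. The next lemma shows that it is close at the points which matter for the maximum principle.

\begin{lemma}\label{lem:contact}
Fix a window, a frame and a test pair, and let $F=\Phi(P)-g\rho(P)$ for a function $g(t,x)$ which is smooth in $x$. Suppose that $F\le0$ on $[r-\tau_0,t]\times B_R$ and $F(t,x)=0$, where $t>r-\tau_0$ and $|x|\le R/2$. Set $p=P(t,x)$. Suppose that, at this point, $A\ge\sigma/2$, $|g|\le3$, $|\nabla g|\le\lambda/\ell$ with $\lambda\le C$, and the left derivative $\partial_tg$ is at least $-K^2/\tau$. Suppose also that, at time $t$,
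\begin{align*}
|\nabla g(x+z)-\nabla g(x)|&\le\frac\lambda\ell\Big(\frac{|z|}\ell+|P(x+z)-p|\Big)&&\text{for }|z|\le\ell,\\
|g(x+z)-g(x)|&\le\lambda(|z|/\ell)^{1/2}&&\text{for }\ell\le|z|\le R/2.
\end{align*}
Then, at $(t,x)$,
\begin{gather}
\rho(p)D_tg+c_nA\int_{|z|<R/2}\frac{-F(x+z)+\gamma|P(x+z)-p|^2}{|z|^{n+1}}\,dz\le CA\Big(\frac{\lambda L}\ell+\frac KR\Big),\label{eq:contact}\\
|V-\Vb(\tau)|\le CL+CS|y|/K.\label{eq:tame}
\end{gather}
If the frame is adapted at this point, then moreover
\begin{equation}\label{eq:psi}
|U-X'|\le S(1+|y|/6),\qquad\tau D_t[\psi(y)]\ge\mathbf 1_{\{|y|\ge3\}}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\zeta\in\partial\Phi(p)$ and set $w=(\zeta-g(t,x)\nabla\rho)\cdot(P-p)$. By convexity,
\[
w+\gamma|P-p|^2-(g-g(t,x))\rho(P)\le F\le0,
\]
with equality at $(t,x)$. At this point we thus have $\rho(p)D_tg\le D_tw$, and \eqref{eq:P} gives $D_tw\le-A(\Lambda-\varepsilon\Delta)w+CKA$. We bound $(\Lambda-\varepsilon\Delta)w$ from below by using the displayed inequality for $|z|<R/2$, and $|w|\le CK$ elsewhere. Let
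\begin{align*}
I&=\int_{|z|<\tau_-}\frac{|P(x+z)-p|}{|z|^n}\,dz+\varepsilon|D^2v(x)|,\\
E&=\int_{|z|<\tau_-}\frac{|P(x+z)-p|^2}{|z|^{n+1}}\,dz+\varepsilon|D^2v(x)|^2.
\end{align*}
We write $\rho(P)=\rho(p)+\nabla\rho\cdot(P-p)$ and apply \eqref{eq:near} to $g$. The contribution of $(g-g(t,x))\rho(P)$ is then at most $C\lambda(L+I)/\ell$, where $L$ comes from the range $\tau_-<|z|<\ell$. We obtain \eqref{eq:contact} with $L+I$ in place of $L$, and with the additional term $2\gamma\varepsilon A|D^2v|^2$ on the left.

Since $|U|\le K/A\le2K^{21}$, we have $D_tg\ge-CK^{21}/\tau$. The inequality just obtained therefore gives $\tau E\le CK^{61}(1+I)$. By the Cauchy--Schwarz inequality,
\[
I^2\le C\tau_-E\le CK^{-39}(1+I),
\]
so $I\le1$. This proves \eqref{eq:contact}. Estimate \eqref{eq:tame} follows from \eqref{eq:near}, Lemma \ref{lem:speed} and $|x|\le(KL+S|y|)\tau$. It implies the first part of \eqref{eq:psi}. The second part follows from $\tau D_ty=y+(U-X')/S$.
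\end{proof}

We deduce a growth lemma whose dependence on $S$ is linear.

\begin{lemma}\label{lem:growth}
Fix a window, a frame, a test pair and $d,\mu\in[K^{-2},1]$ with $N\mu\le\sqrt L\,dS$. Suppose that $\Phi(P)<d\rho(P)$ in $Q_R$. Suppose that, wherever $\Phi(P)\ge0$ in $[r-\tau_0,0]\times B_R$, the frame is adapted, $A\ge\sigma$ and $cA\le\rho(P)\le CA$. Set
\[
f(\tau)=\big\langle\max(-\Phi(P),0)+\gamma|P-\langle P\rangle_\tau|^2\big\rangle_\tau.
\]
There is $C_1=C_1(n)\ge1$ such that
\[
\int\min(f,\mu)\dlog\ge C_1dS\quad\Longrightarrow\quad\Phi(P)<\tfrac d2\rho(P)\ \text{ in }Q_{R'}.
\]
\end{lemma}

\begin{proof}
For a small $c_1>0$, let $\kappa=c_1\mu/S$ and
\[
g=d+\kappa\psi(y)+\frac\kappa L\log\frac{\tau_0}\tau-m,\qquad
m=\min\Big(d,\ \frac{c_1}S\int_\tau^{\tau_0}\min(f,\mu)\frac{d\tau'}{\tau'}\Big).
\]
Then $g\ge0$. Moreover $g\ge d$ at $\tau=\tau_0$ and, by \eqref{eq:lateral}, for $|x|\ge R/2$. We claim that $F=\Phi(P)-g\rho(P)$ stays negative in $B_R$.

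At a first zero we have $\Phi(P)\ge0$ and $g<d$. So Lemma \ref{lem:contact} applies with $\lambda=C\kappa$, and
\[
\tau D_tg\ge\kappa\mathbf 1_{\{|y|\ge3\}}+\frac\kappa L-\frac{c_1}S\min(f,\mu).
\]
If $|y|\ge3$, the first term absorbs the last one. If $|y|<3$, then $\mathcal B_\tau\subset B(x,7\ell)$. As $-F\ge\max(-\Phi(P),0)$, the integral in \eqref{eq:contact} is at least $cf/\ell$, and it absorbs the last term if $c_1$ is small. In both cases,
\[
\frac\kappa{L\tau}\le C\Big(\frac{\kappa L}{S\tau}+\frac KR\Big).
\]
This is false, since $S\ge L^3$, $\kappa\ge K^{-4}$ and $\tau\le K^{-100}R$. The claim follows.

Take $C_1=1+1/c_1$. The range $\tau\le r+R'$ contributes at most $K^{-2}\le dS$ to the integral. Hence $m=d$ in $Q_{R'}$, and there $g\le\kappa N/L\le d/2$.
\end{proof}

A first consequence concerns the region where the equation is not degenerate.

\begin{lemma}\label{lem:nondeg}
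Let $1/K\le\delta\le1$. Suppose that $|P|\ge1/2$ in $Q_R$ and $\osc_{Q_R}P_i\le2\delta$ for every $i$. Then, for the window $(R,2C_1K)$, we have $\osc_{Q_{R'}}P_i\le\frac9{10}\,2\delta$ for every $i$.
\end{lemma}

\begin{proof}
Choose $\alpha$ with $|P_i-\alpha|\le\delta$. We use the frame $(0,2K)$, $\rho=1$, $d=\delta/2$, $\mu=\delta$ and
\[
\Phi^\pm(p)=\pm(p_i-\alpha)-\delta/2+\sigma(|p|^2-2).
\]
The corresponding functions satisfy $f^++f^-\ge\delta$. So Lemma \ref{lem:growth} applies for one of the signs, and gives $\pm(P_i-\alpha)\le\frac34\delta+2\sigma$ in $Q_{R'}$.
\end{proof}

We turn to the degenerate case. Let $\eta=\eta(n)>0$ be a small constant. The constants $C$ in Lemmas \ref{lem:flat}--\ref{lem:IL} do not depend on $\eta$, and $K_0$ is chosen after $\eta$. In these lemmas we assume that, for the window under consideration,
\begin{equation}\label{eq:max}
P=ae\ \text{ at some point of }Q_{R'},\quad\text{where }a\ge1-\eta\text{ and }e=(0,\dots,0,1).
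\end{equation}
We measure the distance of $v$ from the plane of slope $e$ by
\[
q(\tau)=\langle|P-e|^2\rangle_\tau,\qquad\omega(\tau)=\frac1\ell\osc_{\mathcal B_\tau}(v-x_n).
\]
By \eqref{eq:morrey}, $\omega\le Cq^{1/(2n+2)}$. Also $\omega\le16$.

\begin{lemma}\label{lem:flat}
Assume \eqref{eq:max}, and let the frame be adapted wherever $|P-e|\le1/2$. There is a function $f$ such that
\[
\langle|P-\langle P\rangle_\tau|^2\rangle_\tau\le4f,\qquad q\le12\eta+4f,
\]
and $\int\min(f,\mu)\,d\tau/\tau\le C\eta S$ whenever $\mu\in[K^{-2},1]$ and $N\mu\le L^{1/3}S$. In particular,
\begin{equation}\label{eq:q}
\int q\dlog\le C\eta(N+S)\qquad\text{if }N\le L^{1/3}S.
\end{equation}
\end{lemma}

\begin{proof}
Take $\Phi(p)=\frac14|p+e|^2-1+3\eta$, $\gamma=1/4$, $\rho=1$ and $d=4\eta$ in Lemma \ref{lem:growth}. For $|p|\le1$ we have $|p-e|^2\le12\eta-4\Phi(p)$. This gives the hypotheses of that lemma and the bound on $q$. At the point given by \eqref{eq:max}, $\Phi(P)\ge2\eta=d/2$. So the conclusion of Lemma \ref{lem:growth} fails, and the integral is less than $C_1dS$. Since $f\le2$, the case $\mu=1$ gives \eqref{eq:q}.
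\end{proof}

In a frame with $X=0$, we follow the height of the graph of $v$ by means of
\[
k(t)=\max_{x\in B_R}\big(v(t,x)-x_n-|x|^2/\ell\big).
\]
Comparing with $x=0$, a maximum point $x_*$ satisfies $|x_*|\le2\ell$, and then $|x_*|^2\le\omega\ell^2$. Together with Lemma \ref{lem:speed}, this gives
\begin{equation}\label{eq:star}
A(t,x_*)\ge1-2\sqrt\omega,\qquad V(t,x_*)\ge\Vb(\tau)-CL,\qquad|v-x_n-k|\le\omega\ell\ \text{ in }\mathcal B_\tau.
\end{equation}

\begin{lemma}\label{lem:Vbound}
If \eqref{eq:max} holds for a window $(R,K)$, then $|\Vb|\le CK$ in this window.
\end{lemma}

\begin{proof}
By \eqref{eq:q} in the frame $(0,2K)$, there is $\tau$ with $q(\tau)\le C\eta$. For small $\eta$ we get $\omega(\tau)\le1/16$. Since $|AV|\le K$, \eqref{eq:star} gives $\Vb(\tau)\le2K+CL$. A contact from below gives the opposite bound. We conclude by using $|\tau\Vb'|\le C$.
\end{proof}

The next estimate is the one in which fast transport helps. A point at which $P$ has the wrong direction stays on its level set, but falls behind the plane of slope $e$. This cannot last if $v$ is flat. We express this by inserting $v$ in the barrier, as in Bernstein's method.

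\begin{lemma}\label{lem:cone}
Let $(0,S)$ be a frame with $\Vb(\tau_0)=S/3$. Let $N=c_0S$, where $c_0(n)\le1$ is so small that $S/4\le\Vb\le S/2$ in the window. If \eqref{eq:max} holds, then
\[
|P'|\le P_n+4\sigma\quad\text{in }Q_{R'}.
\]
\end{lemma}

\begin{proof}
The frame is adapted everywhere. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_3$ and supported in $B_4$. Set $\phi=v-x_n-k(t)$ and, for a constant $C_2(n)$ chosen below,
\begin{gather*}
m=\int_\tau^{\tau_0}\Big(\frac12-C_2\sqrt\omega\Big)\frac{d\tau'}{\tau'},\qquad
G=\psi(y)+16\chi(y)\frac\phi\ell+264-m,\\
g=\sigma\Big(3-\frac\tau{\tau_0}\Big)+e^{G/4},\qquad\Phi(p)=|p'|-p_n+\sigma|p|^2,\qquad\rho=1.
\end{gather*}
We claim that $\Phi(P)<g$ in $B_R$ throughout the window. By \eqref{eq:lateral} and \eqref{eq:star}, $G\ge8$ at $\tau=\tau_0$ and for $|x|\ge R/2$. So the claim holds there.

Consider a first contact point $(t,x)$. There $|P'|-P_n\ge\sigma$, hence
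\[
A\ge\sigma/2,\qquad P_n/A\le2^{-1/2}.
\]
Let $x_*$ be a maximum point for $k(t)$. At earlier times we replace $k$ by the value at $x_*$ of the function that is maximized. This can only increase $g$, so the contact is preserved. Now $k$ is differentiable and, by \eqref{eq:star},
\[
-k'(t)\ge(AV)(t,x_*)\ge(1-2\sqrt\omega)\Vb-CL.
\]
We have $G(x+z)-G(x)\le2\log(1+|z|/\ell)+C$ and
\[
\ell\,\nabla G=\nabla\psi(y)+16\nabla\chi(y)\,\phi/\ell+16\chi(y)(P-e).
\]
Therefore Lemma \ref{lem:contact} applies with $\lambda=Ce^{G(t,x)/4}$.

Suppose that $|y|\le4$. By \eqref{eq:tame}, $U_n\le2^{-1/2}\Vb+CL$. Also $|D_tv|=|V|\nu^2/A\le1$. Thus
\[
D_t\phi=D_tv-U_n-k'\ge\big(1-2^{-1/2}-2\sqrt\omega\big)\Vb-CL\ge S\Big(\frac1{16}-\sqrt\omega\Big).
\]
The terms of $\tau D_t(\chi\phi/\ell)$ in which the derivative falls on $\chi/\ell$ are $O(\omega)$, by \eqref{eq:psi} and \eqref{eq:star}. Hence, for a suitable $C_2$ and for every value of $y$,
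\[
\tau D_tG\ge\mathbf 1_{\{|y|\ge3\}}+\chi(y)-C_2\sqrt\omega-\Big(\frac12-C_2\sqrt\omega\Big)\ge\frac12.
\]
Now \eqref{eq:contact} gives
\[
\frac\sigma{\tau_0}+\frac{e^{G/4}}{8\tau}\le C\frac{Le^{G/4}}{S\tau}+\frac{CK}R,
\]
which is false. The claim is proved.

By \eqref{eq:q} and Jensen's inequality, $\int\sqrt\omega\,d\tau/\tau\le C\eta^{1/(4n+4)}N$. For small $\eta$ we deduce that $m\ge N/4$ in $Q_{R'}$. There $g\le3\sigma+Ce^{-N/16}\le4\sigma$, because $N\ge c_0L^3$.
\end{proof}

We now narrow the cone. For $\alpha\in\R^{n-1}$ and $0<\delta\le1$ with $|\alpha_i|+\delta\le1$, consider the convex set and the unit vector
\[
\mathcal G(\alpha,\delta,s)=\big\{p\in B_1:\ \delta p_n+s\ge0,\ \ |p_i-\alpha_ip_n|\le\delta p_n+s\ \text{ for }i<n\big\},\qquad
\xi_\alpha=\frac{(\alpha,1)}{|(\alpha,1)|}.
\]
The point of the next lemma is that its cost decreases with $\delta$.

\begin{lemma}\label{lem:narrow}
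Let $1/K\le\delta\le1$ and $\sigma\le s\le K^{-3}$. There is $N\le C(\delta K+L^3)$ with the following property. Suppose that \eqref{eq:max} and the bound $|\Vb|\le CK$ of Lemma \ref{lem:Vbound} hold in the window $(R,N)$. If $P\in\mathcal G(\alpha,\delta,s)$ in $Q_R$, then $P\in\mathcal G(\tilde\alpha,\frac78\delta,3s)$ in $Q_{R'}$ for some $\tilde\alpha$.
\end{lemma}

\begin{proof}
Set $\rho(p)=p_n+s/\delta$. At the points of $Q_R$ where $P_n\ge s/\delta$, we have $|P_i-\alpha_iP_n|\le2\delta P_n$. At these points, therefore,
\[
|P/A-\xi_\alpha|\le C\delta,\qquad A\ge\sigma,\qquad cA\le\rho(P)\le2A.
\]
So the frame given by $X'=\Vb(\tau)\xi_\alpha$ and $S=C\delta K+L^3$ is adapted at these points. They include those where $|P-e|\le1/2$. Take $N=2C_1S$. By \eqref{eq:q}, $\int\sqrt q\,d\tau/\tau\le N/2$ if $\eta$ is small.

Fix $i<n$, and set $d=\delta/2$, $\mu=\delta$ and
\[
\Phi^\pm(p)=\pm(p_i-\alpha_ip_n)-\tfrac\delta2\rho(p)+\sigma|p|^2-2s.
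\]
In $Q_R$ we have $\Phi^\pm(P)\le d\rho(P)-s$. In particular, $\Phi^\pm(P)\ge0$ implies $P_n\ge s/\delta$. The hypotheses of Lemma \ref{lem:growth} are thus satisfied. Moreover $-\Phi^+-\Phi^-\ge\delta\rho$ on $B_1$, so that
\[
\min(f^+,\delta)+\min(f^-,\delta)\ge\delta(1-\sqrt q).
\]
For one of the signs, the integral of $\min(f^\pm,\delta)$ is at least $\delta N/4=C_1dS$. For this sign we obtain, in $Q_{R'}$,
\[
-\delta P_n-s\le\pm(P_i-\alpha_iP_n)\le\tfrac34\delta P_n+3s.
\]
It remains to set $\tilde\alpha_i=\alpha_i\mp\delta/8$.
\end{proof}

The last estimate excludes zeros of the gradient once the relative speeds are bounded by a small power of $K$. Set
\[
S_1=K^{1/(4n+7)},\qquad S_0=S_1^{1/10},\qquad N_1=2S_1^{4n+6}\le K.
\]

\begin{lemma}\label{lem:IL}
Suppose that \eqref{eq:max} and $|\Vb|\le CK$ hold in the window $(R,N_1)$. Let $|\xi|\le1$, and let $\mathcal G\subset B_1$ be a convex set containing $P(Q_R)$. Suppose that, for each $\tau$ in the window, the function $p\mapsto\Vb(\tau)(|p|-\xi\cdot p)$ is bounded by $S_0$ on $\mathcal G$, and that its gradient is bounded by $S_0$ on $\mathcal G\cap B(e,1/2)$. Then $|P|\ge1/2$ in $Q_{R'}$.
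\end{lemma}

\begin{proof}
$\bullet$ We first find a time at which $v$ is very flat. The frame given by $X'=\Vb(\tau)\xi$ and $S=S_1$ is adapted wherever $|P-e|\le1/2$. Apply Lemma \ref{lem:flat} with $\mu=S^{-4n-5}$. Since $N_1\mu=2S$ and $C\eta\le1$, there is $\tau_*\ge2r$ with $f(\tau_*)<\mu$. Put $p_*=\langle P\rangle_{\tau_*}$ and $V_*=\Vb(\tau_*)$. For small $\eta$, we have $|p_*-e|\le1/10$.

Let $T=\tau_*-r\in[\tau_*/2,\tau_*]$, and replace $v$ by $v(Tt,Tx)/T$. The selected time becomes $-1$. Since $|\tau\Vb'|\le C$, we have $|X(-1)+V_*\xi|\le C$ in the new variables. Define
\[
\phi(t,x)=v(t,x+tV_*\xi)-p_*\cdot x-v(-1,-V_*\xi).
\]
By \eqref{eq:morrey}, $|\phi(-1,.)|\le CS\mu^{1/(2n+2)}\le1/S$ on $B_{2S}$. Also $|\nabla\phi|\le2$ for $|x|\le K^{50}$. With $P$, $A$ and $V$ evaluated at $(t,x+tV_*\xi)$, the equation reads
\begin{equation}\label{eq:phi}
\partial_t\phi+A(V-V_*)+J(P)=0,\qquad J(p)=V_*\big(\sqrt{|p|^2+\nu^2}-\xi\cdot p\big).
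\end{equation}
Here $|J|\le2S_0$ on $\mathcal G$ and $|\nabla J|\le2S_0$ on $\mathcal G\cap B(e,1/2)$.

$\bullet$ We next show that $|\phi|<1+4S_0(t+1)+(|x|-S)_+^2$ for $|x|\le K^{50}$. This holds at $t=-1$ and for $|x|=K^{50}$. At a first contact from above we have $|x|\le S+1$, because $|\nabla\phi|\le2$. Lemma \ref{lem:speed}, used with $\tau=\tau_*$, gives $V-V_*\ge-CL$. Then \eqref{eq:phi} gives $\partial_t\phi\le CL+2S_0<4S_0$, a contradiction. The lower bound is symmetric. Hence
\[
|\phi|\le5S_0\quad\text{on }[-1,0]\times B_S.
\]

$\bullet$ Finally, we double the variables. Let
\[
\theta(h)=\frac18\int_0^h\Big(1+\frac1{1+s^{1/4}}\Big)ds,\qquad\zeta(x)=\frac{40S_0}{S^2}(|x|-1)_+^2.
\]
On $[-1,0]\times B_S\times B_S$, consider
\[
\Psi=\phi(t,x)-\phi(t,x')-\theta(|x-x'|)-\zeta(x)-\zeta(x')-\frac8S\Big(|t|-\frac12\Big)_+^2.
\]
Suppose that $\Psi$ has a positive maximum. At the maximum point, $t>-1$, $|x|,|x'|\le S/2+1$ and $0<h:=|x-x'|\le80S_0$. Each of the last three penalizations is at most $2h$, so their first derivatives are $O(\sqrt{h/S})$. The two values of $P$ thus belong to $\mathcal G\cap B(e,1/2)$ and differ by $O(\sqrt{h/S})$. From \eqref{eq:phi} we get
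\begin{equation}\label{eq:ILup}
A(x)(V(x)-V_*)-A(x')(V(x')-V_*)\le CS_0\sqrt{h/S}.
\end{equation}

We now bound $V(x)-V(x')$ from below. Let $\bar z$ be the reflection of $z$ in the hyperplane orthogonal to $x-x'$. For $|z|<h/4$, we compare the maximum of $\Psi$ with its value at $(x+z,x'+\bar z)$. The distance between these points is $h+2z\cdot(x-x')/h$. So this range contributes at least $ch|\theta''(2h)|-ChS_0/S^2$ to $\Lambda v(x)-\Lambda v(x')$. The same comparison gives
\[
\Delta\phi(x)-\Delta\phi(x')\le4\theta''(h)+CS_0/S^2\le0.
\]
For $h/4<|z|<\sqrt{hS}$, we compare with $(x+z,x'+z)$ and lose at most $C\sqrt{hS}\,S_0/S^2$. For larger $z$, the Lipschitz bounds show that we lose at most $C\sqrt{h/S}+CK^{-49}h$. The drift contributes at most $K^{-99}h$. Altogether,
\[
V(x)-V(x')\ge c\,h^{1/4}S_0^{-1/2}-C\sqrt{h/S}\ge\tfrac c2\,h^{1/4}S_0^{-1/2}.
\]

We also have $V(x)-V_*\ge-\Gamma$ and $V(x')-V_*\le\Gamma$, with $\Gamma=S_0+Ch^{-1/8}$. For $h\ge K^{-8}$ this follows from Lemma \ref{lem:speed}. For $h<K^{-8}$ it follows from $|V|\le K/A\le2K$. The left side of \eqref{eq:ILup} is therefore at least $\frac12(V(x)-V(x'))-C\Gamma\sqrt{h/S}$. We conclude that
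\[
S^{1/2}\le CS_0^{1/2}\big(S_0h^{1/4}+h^{1/8}\big)\le CS_0^{7/4},
\]
which contradicts $S^{1/2}=S_0^5$.

So $\Psi\le0$, and $|P-p_*|\le1/4$ for $t\ge-1/2$ and $|x|\le1$. In the original variables this region contains $Q_{R'}$, since $R'\le K^{-2}T$.
\end{proof}

\subsection{Regularity of solutions}

We first combine the a priori estimates. The essential feature of the following alternative is that the exponent is linear in $K$.

\begin{proposition}\label{prop:alt}
There are positive constants $\eta$, $K_0$ and $C_*$, depending only on $n$, with the following property. Let $K\ge K_0$, and let $v$ be a smooth bounded solution of \eqref{eq:reg} satisfying \eqref{eq:H}, with $\varepsilon$ and $\nu$ small enough in terms of $K$. Then either $|\nabla v|\le1-\eta$ everywhere in $Q_{e^{-C_*K}}$, or $|\nabla v|\ge1/2$ everywhere in $Q_{e^{-C_*K}}$.
\end{proposition}

\begin{proof}
Suppose that the first alternative fails. After a rotation, \eqref{eq:max} holds for every window with $R'\ge e^{-C_*K}$. By Lemma \ref{lem:Vbound}, $|\Vb(\tau)|\le CK$ for $K^2e^{-C_*K}\le\tau\le K^{-100}$, where $C$ does not depend on $C_*$. All the windows used below end at some $R'\ge e^{-CK}$, again with $C$ independent of $C_*$. We choose $C_*$ larger than this last constant.

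$\bullet$ If $|\Vb|\le S_0$ in the window $(1,N_1)$, we apply Lemma \ref{lem:IL} with $\xi=0$ and $\mathcal G=B_1$.

$\bullet$ Otherwise $|\Vb(\tau)|>S_0$ for some $\tau$ in this window. We may assume that $\Vb(\tau)>0$, by changing $(v,b)$ into $(-v,-b)$ and reflecting $x_n$. We apply Lemma \ref{lem:cone} in a new window that starts at this value of $\tau$, with $S=3\Vb(\tau)\le CK$. We obtain $P\in\mathcal G(0,1,4\sigma)$ in a cylinder of radius at least $e^{-CK}$.

We then apply Lemma \ref{lem:narrow} repeatedly, with $\delta_j=(7/8)^j$ and $s_j=3^j\cdot4\sigma$, until $\delta_j\le1/K$. This takes at most $8L$ steps, so $s_j\le K^{-11}$ throughout. The total cost is at most
\[
\sum_{j\le8L}C(\delta_jK+L^3)\le CK.
\]
Let $\mathcal G=\mathcal G(\alpha,\delta,s)$ be the final set. Every $p\in\mathcal G$ satisfies $p=p_n(\alpha,1)+O(1/K)$ and $p_n\ge-1/K$. Hence $0\le|p|-\xi_\alpha\cdot p\le C/K$, and $\big|p/|p|-\xi_\alpha\big|\le C/K$ if $p_n\ge1/2$. Since $|\Vb|\le CK$, Lemma \ref{lem:IL} applies with $\xi=\xi_\alpha$ and gives the second alternative.
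\end{proof}

\begin{proposition}\label{prop:osc}
Let $v$ be a smooth bounded solution of \eqref{eq:reg} in $[-1,0]\times\R^n$ with $|\nabla v|,|\partial_tv|,|\nabla b|,|\partial_tb|\le1$. Let $k\ge1$. If $\varepsilon$ and $\nu$ are small enough in terms of $k$ and $n$, then
\[
\osc_{Q_{e^{-k}}}\nabla v\le Ck^{-1/2}.
\]
\end{proposition}

\begin{proof}
Set $a_j=(1-\eta)^j$, $K_j=K_0a_j^{-2}$, $R_0=1$ and $R_{j+1}=a_jR_je^{-C_*K_j}$. Then $\log(1/R_{j+1})\le C_3K_j$ for some $C_3\ge1$. Suppose that $|\nabla v|\le a_j$ in $Q_{R_j}$. The function
\[
v_j(t,x)=\frac{v(R_jt,a_jR_jx)}{a_j^2R_j}
\]
solves an equation of the form \eqref{eq:reg}, with parameters $\varepsilon/(a_jR_j)$ and $\nu/a_j$. It satisfies \eqref{eq:H} with $K=K_j$. By Proposition \ref{prop:alt}, either $|\nabla v|\le a_{j+1}$ in $Q_{R_{j+1}}$, or $|\nabla v_j|\ge1/2$ in $Q_{e^{-C_*K_j}}$.

Let $j_*$ be the first index with $C_3K_{j_*}>k/2$. If the first alternative occurs for all $j<j_*$, then $|\nabla v|\le a_{j_*}\le Ck^{-1/2}$ in $Q_{R_{j_*}}$. This cylinder contains $Q_{e^{-k}}$.

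Otherwise the second alternative occurs for some $j<j_*$. We then iterate Lemma \ref{lem:nondeg} for $v_j$, with $K=\sqrt{kK_j}\ge K_j$. Each step costs at most $CK$. Within a total cost of $k/2$, we can thus perform $\lfloor c\sqrt{k/K_j}\rfloor$ steps, unless $\delta$ falls below $1/K$ earlier. Hence
\[
\osc_{Q_{e^{-k}}}\nabla v\le Ca_j\max\big(e^{-c\sqrt{k/K_j}},(kK_j)^{-1/2}\big)\le Ca_j\sqrt{K_j/k}\le Ck^{-1/2}.
\]
All the scales used are bounded from below in terms of $k$ and $n$. So \eqref{eq:small} holds for small $\varepsilon$ and $\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge1$, and let $v_0$ be uniformly continuous on $\R^n$ with $|v_0|\le M$. The solution $v$ of \eqref{eq:main} is $C^1$ in $x$ for every $t>0$. It satisfies $|\nabla v|^2+|\partial_tv|\le CM/t$ and
\[
|\nabla v(t,x)-\nabla v(t',x')|\le C\sqrt{\frac Mt}\,|\log d|^{-1/2}
\]
whenever $t'\le t$ and $0<d:=\dfrac{|x-x'|}{\sqrt{Mt}}+\dfrac{t-t'}t\le\dfrac12$. The constant $C$ depends only on $n$.
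\end{theorem}

\begin{proof}
Choose smooth periodic functions $v_0^\varepsilon$, with $|v_0^\varepsilon|\le M$ and with periods tending to infinity, that converge locally uniformly to $v_0$. We can require $\|v_0^\varepsilon\|_{C^2}\le\varepsilon^{-1/4}$ for small $\varepsilon$. Let $v^\varepsilon$ be given by Lemma \ref{lem:bounds}. Then $\varepsilon\|\partial_tv^\varepsilon(0,.)\|_\infty\to0$.

The half-relaxed limits of $v^\varepsilon$ are a subsolution and a supersolution of \eqref{eq:main}. They take the initial value $v_0$, because for $\varphi\in C_b^2$ the functions $\varphi\pm C_\varphi t$ are barriers, uniformly in $\varepsilon$. By comparison, $v^\varepsilon\to v$ locally uniformly.

Fix $t>0$. For small $\varepsilon$, Lemma \ref{lem:bounds} gives $|\nabla v^\varepsilon|\le a$ and $|\partial_tv^\varepsilon|\le a^2$ on $[t/2,t]\times\R^n$, with $a=C\sqrt{M/t}$. Proposition \ref{prop:osc} applies to
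\[
(s,z)\longmapsto\frac2{a^2t}\,v^\varepsilon\Big(t+\frac t2s,\ x+\frac{at}2z\Big).
\]
The required smallness of $\varepsilon$ is uniform in $x$ and locally uniform in $t$. So $\nabla v^\varepsilon$ converges locally uniformly to $\nabla v$ in $(0,+\infty)\times\R^n$, and the estimates pass to the limit.
\end{proof}

\subsection{Extension to the equation with a drift}

In dislocation dynamics, the drift in \eqref{eq:drift} is an applied stress. For $n=1$ and $\partial_xv\ge0$, it is the drift considered in \cite{Pesce}.

\begin{theorem}\label{thm:drift}
Let $b\in W^{1,\infty}((0,+\infty)\times\R^n)$, let $v_0$ be bounded and uniformly continuous, and let $0<t_0<T$. The solution $v$ of \eqref{eq:drift} satisfies
\[
|\nabla v(z)-\nabla v(z')|\le C'\,\big|\log|z-z'|\big|^{-1/2}
\]
for all $z,z'\in[t_0,T]\times\R^n$ with $0<|z-z'|\le1/2$. The constant $C'$ depends only on $n$, $t_0$, $T$, $\|v_0\|_\infty$ and $\|b\|_{W^{1,\infty}}$.
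\end{theorem}

\begin{proof}
We approximate $b$ locally uniformly by smooth periodic drifts that are bounded in $W^{1,\infty}$, and we construct $v^\varepsilon\to v$ as above. By Lemma \ref{lem:bounds}, $\int_0^T\|A\|_\infty$ is bounded uniformly in $\varepsilon$. Hence $|\nabla v^\varepsilon|\le a$ and $|\partial_tv^\varepsilon|\le a^2$ on $[t_0/2,T]\times\R^n$, for some $a\ge1$ that depends only on the listed quantities.

Consider $v^\varepsilon(t+Rs,x+aRz)/(a^2R)$ with $R\le t_0/2$. The first derivatives of its drift are at most $CR\|b\|_{W^{1,\infty}}$, which is less than $1$ for small $R$. We apply Proposition \ref{prop:osc} and let $\varepsilon\to0$.
\end{proof}

\section{Application to annihilation and to the long-time behaviour}

In this section $b=0$ and $v$ is as in Theorem \ref{thm:main}. We set
\[
\omega_t(r)=\sup_{|x-x'|\le r}|\nabla v(t,x)-\nabla v(t,x')|,\qquad\Theta(t)=\limsup_{r\to0}\,\omega_t(r)\sqrt{|\log r|}.
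\]
Theorem \ref{thm:main} gives $\Theta(t)^2\le CM/t$. A decrease of $\sup v$ means that level sets disappear, that is, that dislocations annihilate. We show that this requires $\Theta>0$.

\begin{proposition}\label{prop:annih}
Equation \eqref{eq:main} holds almost everywhere, and for $0<t_1<t_2$,
\[
\sup v(t_1,.)-\sup v(t_2,.)\le C\int_{t_1}^{t_2}\Theta(t)^2\,dt.
\]
\end{proposition}

\begin{proof}
The operator $\Lambda^{<r}$ vanishes on affine functions, only involves values at distance less than $r$, and has its symbol between $0$ and $|\xi|$. By a cut-off argument, for every $p\in\R^n$,
\begin{equation}\label{eq:L2}
\|\Lambda^{<r}f\|_{L^2(B(x,r))}\le Cr^{n/2}\|\nabla f-p\|_{L^\infty(B(x,3r))}.
\end{equation}

$\bullet$ By \eqref{eq:L2}, $\Lambda v^\varepsilon$ is locally bounded in $L^2$. On the open set $\{\nabla v\ne0\}$, we pass to the limit in the sense of distributions in $\partial_tv^\varepsilon/A=-\Lambda v^\varepsilon+\varepsilon\Delta v^\varepsilon$, and we obtain \eqref{eq:main}.

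Now multiply this identity by $\chi\partial_tv^\varepsilon$, where $\chi\ge0$ is a test function. The viscous term gives
\[
\varepsilon\iint\Big(\tfrac12\partial_t\chi\,|\nabla v^\varepsilon|^2-\partial_tv^\varepsilon\,\nabla\chi\cdot\nabla v^\varepsilon\Big)=O(\varepsilon).
\]
So $(\partial_tv^\varepsilon)^2/A$ is locally bounded in $L^1$. Since $A\to0$ locally uniformly on $\{\nabla v=0\}$, we get $\partial_tv=0$ almost everywhere on this set. This proves the first statement.

$\bullet$ Let $v_r=v*\varphi_r$, where $\varphi_r$ is a standard mollifier in space supported in $B_r$, $r<1$. By \eqref{eq:L2}, and by Taylor's formula for $r<|z|<1$,
\[
\varphi_r*|\Lambda v(t,.)|\le E_r(t):=C\Big(\omega_t(r)+\int_r^1\frac{\omega_t(s)}s\,ds+M\Big).
\]
The equation then gives $|\partial_tv_r|\le(|\nabla v_r|+\omega_t(2r))E_r(t)$.

For fixed $r$, the function $\nabla v_r$ is Lipschitz on $[t_1,t_2]\times\R^n$. It tends to zero along any maximizing sequence for $v_r(t,.)$. Integrating in time at the points of such a sequence, we get
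\[
\sup v_r(t,.)-\sup v_r(t+h,.)\le C_rh^2+\int_t^{t+h}\omega_s(2r)E_r(s)\,ds.
\]
We sum over a partition of $[t_1,t_2]$ and let its mesh tend to zero. By Theorem \ref{thm:main}, $\omega_s(2r)E_r(s)$ is bounded on $[t_1,t_2]$, uniformly as $r\to0$. Its upper limit is at most $C\Theta(s)^2$. Fatou's lemma concludes the proof.
\end{proof}

\begin{corollary}\label{cor:optimal}
Let $n\ge1$, and let $v_0\not\equiv0$ be continuous and tend to zero at infinity. Then $0<\Theta(t)<+\infty$ on a set of times of positive measure. In particular, the modulus in Theorem \ref{thm:main} cannot be improved, even for smooth compactly supported data.
\end{corollary}

\begin{proof}
Changing $v$ into $-v$ if necessary, we may assume that $\sup v_0>0$. For $n=1$, \cite[Theorem 5.1]{BKM} states that a solution whose initial condition is bounded, uniformly continuous and nonpositive outside an interval is at most $C't^{-\beta}$, for some $C',\beta>0$.

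By the construction in Theorem \ref{thm:main}, one-dimensional solutions are also solutions in $\R^n$. For $\theta>0$, we compare $v-\theta$ with the one-dimensional solution starting from $\sup_{x'}v_0(x',x_n)-\theta$. This gives $\limsup_{t\to+\infty}\sup v(t,.)\le0$. So the left side in Proposition \ref{prop:annih} is positive for small $t_1$ and large $t_2$.
\end{proof}

In \cite{Pesce}, regularity is used to obtain the uniform convergence of nonnegative periodic solutions. Since our estimate is scale invariant, it plays the same role for signed solutions on the line.

\begin{corollary}\label{cor:long}
Let $u_0$ be a finite signed measure on $\R$, without atoms and of total mass $1$. Let $v$ be the solution starting from $v_0(x)=u_0((-\infty,x])$, and let $u=\partial_xv$. Then
\[
\sup_{x\in\R}\Big|\sqrt t\,u(t,\sqrt t\,x)-\frac12\sqrt{(4/\pi-x^2)_+}\Big|\underset{t\to+\infty}{\longrightarrow}0.
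\]
\end{corollary}

\begin{proof}
Let $\Sigma$ be the distribution function of the semicircular density in the statement. By \cite[Theorems 1.1 and 1.5]{BKM}, $\Sigma(x/\sqrt t)$ solves \eqref{eq:main}, and $w_t(x)=v(t,\sqrt t\,x)$ converges locally uniformly to $\Sigma$. This holds for any bounded uniformly continuous $v_0$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Let $\theta>0$. For large $a$, the comparison principle gives
\[
|v(t,x)|\le\theta+M\,\Sigma\Big(\frac{x+a}{\sqrt{M(t+1)}}\Big).
\]
Hence $|w_t(x)|\le\theta$ for $x\le-2\sqrt M$ and large $t$. The same argument applies to $1-v$ near $+\infty$. So $w_t\to\Sigma$ uniformly on $\R$. By Theorem \ref{thm:main}, the derivatives $w_t'$ have a modulus of continuity that does not depend on $t$. Therefore $w_t'\to\Sigma'$ uniformly.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCI} G. Barles, E. Chasseigne and C. Imbert, \emph{H\"older continuity of solutions of second-order non-linear elliptic integro-differential equations}, J. Eur. Math. Soc. \textbf{13} (2011).

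\bibitem{BI} G. Barles and C. Imbert, \emph{Second-order elliptic integro-differential equations: viscosity solutions' theory revisited}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{25} (2008).

\bibitem{BC} P. B\'enilan and M. G. Crandall, \emph{Regularizing effects of homogeneous evolution equations}, in Contributions to Analysis and Geometry, Johns Hopkins Univ. Press, 1981.

\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices}, J. Math. Pures Appl. \textbf{164} (2022).

\bibitem{BLL} C. Bertucci, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices: part II}, J. Math. Pures Appl. \textbf{192} (2024).

\bibitem{Biane} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997).

\bibitem{BKM} P. Biler, G. Karch and R. Monneau, \emph{Nonlinear diffusion of dislocation density and self-similar solutions}, Comm. Math. Phys. \textbf{294} (2010). Theorem numbers refer to arXiv:0812.4979.

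\bibitem{Caffarelli} L. Caffarelli, \emph{A Harnack inequality approach to the regularity of free boundaries}, Part I, Rev. Mat. Iberoamericana \textbf{3} (1987); Part II, Comm. Pure Appl. Math. \textbf{42} (1989).

\bibitem{CV} L. Caffarelli and J. L. V\'azquez, \emph{Regularity of solutions of the fractional porous medium flow with exponent $1/2$}, St. Petersburg Math. J. \textbf{27} (2016).

\bibitem{ConV} P. Constantin and V. Vicol, \emph{Nonlinear maximum principles for dissipative linear nonlocal operators and applications}, Geom. Funct. Anal. \textbf{22} (2012).

\bibitem{FIM} N. Forcadel, C. Imbert and R. Monneau, \emph{Homogenization of some particle systems with two-body interactions and of the dislocation dynamics}, Discrete Contin. Dyn. Syst. \textbf{23} (2009).

\bibitem{GJS} D. Giovagnoli, D. Jesus and L. Silvestre, \emph{H\"older gradient estimates for fractional $p$-caloric functions}, arXiv:2609.20097 (2026).

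\bibitem{Head} A. K. Head, \emph{Dislocation group dynamics III. Similarity solutions of the continuum approximation}, Philos. Mag. \textbf{26} (1972).

\bibitem{IJS} C. Imbert, T. Jin and L. Silvestre, \emph{H\"older gradient estimates for a class of singular or degenerate parabolic equations}, Adv. Nonlinear Anal. \textbf{8} (2019).

\bibitem{IMR} C. Imbert, R. Monneau and E. Rouy, \emph{Homogenization of first order equations with $(u/\varepsilon)$-periodic Hamiltonians. Part II: application to dislocations dynamics}, Comm. Partial Differential Equations \textbf{33} (2008).

\bibitem{IL} H. Ishii and P.-L. Lions, \emph{Vi```
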